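# A Sharp Safety Margin for Probabilistic QoS in Multi-Infrastructure-Sharing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the infrastructure sharing model of Nguyen and Modiano, providers with unreliable links must deliver a promised number of packets, with probability $q$, in every frame of $T_s$ slots. Their policy achieves this up to a margin of order $\sqrt{T_s}$ packets. We determine the best possible margin in the worst case over networks, for fixed $q\in(1/2,1)$ and integer transmission limits at most $U$. Let $z$ be the standard normal $q$-quantile. A linear program with one inequality per promise attains the margin $\frac18z\sqrt{UT_s}+O(1)$, and the constant $\frac18$ is optimal. Improving it is NP-hard. Unconditionally, no linear program of polynomial size describes the stability region with a smaller constant. For policies confined to a convex set of feasible schedules, as theirs is, the optimal constant is exactly $1$. We also show that the optimal utility is NP-hard to estimate within $c/\sqrt{T_s}$ for some $c>0$, even under the Slater condition.

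## 1 Introduction

A network orchestrator that shares several Infrastructure Providers (InPs) among its clients must turn Quality-of-Service (QoS) promises into schedules. Over unreliable links these promises are probabilistic, and the schedules that keep them form a non-convex set. Efficient methods therefore approximate this set. Their loss is measured by a *margin*: the number of packets by which the promises must be lowered before the method can keep them.

Nguyen and Modiano [1] introduced a framework for such promises, together with the Modified Drift-plus-Penalty (MDP) policy. For a set $\mathcal K$ of InPs, their bound on the margin, converted to packets, is

$$\sqrt{2|\mathcal K|T_s\log\tfrac1{1-q}}+2\sqrt{\pi e^3UT_s}.\tag{1}$$

Under a Slater condition, they also bound the utility gap by $O(1/\sqrt{T_s})$. In this paper, we ask how far these bounds can be improved. The central limit theorem does not answer this question. An optimal schedule must also hold a reserve against channel noise, and the margin counts only the loss relative to that schedule.

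To see where the loss arises, consider four clients that each need about $T_s/2$ packets per frame. A client can receive them over an almost perfect link, with standard deviation near $0$. It can also use a link of reliability $1/2$ in every slot, with standard deviation $\sqrt{T_s}/2$. Suppose that a quarter of the supply is of the second kind. Giving all of it to one client makes the average standard deviation $\sqrt{T_s}/8$, while sharing it equally makes it $\sqrt{T_s}/4$. We construct networks in which finding the concentrated allocation is NP-hard, and we show that the difference $\sqrt{T_s}/8$ is the worst case.

Besides [1], the closest work is that of Lashgari and Avestimehr [2], who extend the QoS model of [3] to several access points. They prove an order-tight square-root gap for one particular relaxation of expected timely throughput. Cohen et al. [4] give multiplicative approximations for bin packing with a square-root safety term. Convex approximations of chance constraints are developed in [5, 6], and chance-constrained linear programs are NP-hard in general [7]. We know of no earlier lower bound on the margin in the model of [1].

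Our contributions, for integer transmission limits and reliability targets in $(1/2,1)$, are as follows:

- We give a polynomial-time policy, and a polynomial-size description of the stability region, with margin $\frac18z\sqrt{UT_s}+O(1)$. This margin does not grow with the number of InPs.
- We prove that the constant $\frac18$ cannot be lowered in polynomial time unless P = NP. This holds for every sufficiently large fixed frame size, even with one job type and three link reliabilities. A variant shows that the utility gap $1/\sqrt{T_s}$ is optimal in its exponent.
- We prove two unconditional bounds. Linear programs need size $2^{\nu^{\Omega(1)}}$ to beat $\frac18$ on instances of size $\nu$. Convex sets of schedules, of any complexity, have optimal constant exactly $1$.

Several techniques are borrowed. Tangent approximation of concave functions is classical (see [8]). Our rounding follows [9, 10], and our drift analysis follows [11]. The reduction uses a biased long-code test [12] and decodes labels of large weight, in the spirit of [13, 14]. Tight hardness governed by a concavity gap appears for coverage problems in [15]. Transportation problems are known to simulate linear systems [16], and affine reductions are known to transfer bounds on formulation size [17]. The new ingredient is a network that enforces a linear system through its mean service, at no cost in margin, and tests the solution through its variance.

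Section 2 recalls the model and Section 3 defines the margin. Section 4 presents the algorithm and Section 5 the lower bounds. Section 6 compares the results with [1], and Section 7 concludes. Full proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to every coordinate. Polynomial time means polynomial in the input length and $T_s$.

### 2.2 System Model

We use the model of [1]. There are InPs $k\in\mathcal K$, clients $i\in\mathcal I$ and job types $c\in\mathcal C$. Each link $(k,i)$ has a reliability $r_{ki}\in(0,1)$.

**Schedules.** A schedule $\mathbf p$ gives the probability $p^c_{ki}(\tau)$ that InP $k$ serves type $c$ of client $i$ in slot $\tau$ of a frame. It must satisfy

$$\sum_{i,c}p^c_{ki}(\tau)=1,\qquad \sum_{k,c}p^c_{ki}(\tau)\le U_i .$$

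It is *deterministic* if all its entries are $0$ or $1$. The service $\mu_i^c$ in the frame is a sum of independent Bernoulli variables with means $r_{ki}p^c_{ki}(\tau)$.

**Queues.** Queues start empty and evolve as $Q_i^c(t+1)=(Q_i^c(t)+a_i^c(t)-\mu_i^c(t))^+$. Arrivals are i.i.d. across frames, with means $\lambda_i^c$, and are bounded by $A_{max}$.

### 2.3 System Requirements

Let $\mathcal S$ be the set of pairs $(i,c)$ with a QoS requirement. A client with no requirement is *best-effort*. The feasible domain $\mathcal D(\boldsymbol\theta)$ is the compact set of schedules with

$$P(\mu_i^c>\theta_i^c)\ge q_i^c\qquad\text{for all }(i,c)\in\mathcal S .$$

Thresholds are measured in packets, so $\theta_i^c=|\mathcal K|T_s\gamma_i^c$ in the notation of [1].

**Assumption 1.** Each $U_i$ is a positive integer, and $1/2\le q_i^c\le q<1$ for all $(i,c)\in\mathcal S$.

This assumption holds throughout, as it does in the experiments of [1]. We write

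$$U=\max_iU_i,\qquad L=UT_s,\qquad z_i^c=\Phi^{-1}(q_i^c),\qquad z=\Phi^{-1}(q).$$

A policy chooses a schedule $\mathbf p(t)$ at the start of each frame. It is *stable* if $\mathbb E\|\mathbf Q(T)\|_1=o(T)$. For a set $\mathcal X$ of schedules, $\Lambda[\mathcal X]$ denotes the set of arrival rates stabilized by some policy that uses only schedules in $\mathcal X$. The stability region is $\Lambda(\boldsymbol\theta)=\Lambda[\mathcal D(\boldsymbol\theta)]$.

Given a utility $f$, let $F^*(\boldsymbol\theta)$ be the supremum of $\liminf_T\frac1T\sum_{t<T}\mathbb Ef(\mathbf p(t))$ over stable policies with schedules in $\mathcal D(\boldsymbol\theta)$.

## 3 The Margin Problem

**Definition 1 (Margin).** Let $\Delta\ge0$.

1. An *algorithm* has margin $\Delta$ if it returns a schedule in $\mathcal D(\boldsymbol\theta-\Delta)$ whenever $\mathcal D(\boldsymbol\theta)\neq\emptyset$.
2. A *region* $\widetilde\Lambda$ has margin $\Delta$ at $\boldsymbol\theta$ if $\Lambda(\boldsymbol\theta)\subseteq\widetilde\Lambda\subseteq\Lambda(\boldsymbol\theta-\Delta)$.
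3. A *set of schedules* $\mathcal X$ has margin $\Delta$ at $\boldsymbol\theta$ if $\mathcal X\subseteq\mathcal D(\boldsymbol\theta-\Delta)$ and $\Lambda[\mathcal X]\supseteq\Lambda(\boldsymbol\theta)$.

Theorem 3 of [1] states that $\widetilde{\mathcal D}(\boldsymbol\theta)\subseteq\mathcal D(\boldsymbol\theta)\subseteq\widetilde{\mathcal D}(\boldsymbol\theta-\Delta)$ for large $T_s$. Here $\widetilde{\mathcal D}$ is a polyhedron with a polynomial-size description, and $\Delta$ is given by (1). Such an inclusion yields margin $\Delta$ in all three senses. We determine the optimal margin in each sense separately.

## 4 Efficient Algorithm with the Optimal Margin

### 4.1 From Schedules to Slot Counts

The *count vector* $\mathbf n(\mathbf p)$ of a schedule has entries $n^c_{ki}=\sum_\tau p^c_{ki}(\tau)$. It lies in the polytope

$$\mathcal N=\Big\{\mathbf n\ge0:\ \sum_{i,c}n^c_{ki}=T_s\ \ \forall k,\quad\sum_{k,c}n^c_{ki}\le U_iT_s\ \ \forall i\Big\}.$$

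For $\mathbf n\in\mathcal N$, define

$$M_i^c=\sum_kr_{ki}n^c_{ki},\qquad W_i^c=\sum_kr_{ki}(1-r_{ki})n^c_{ki},\qquad G_i^c=M_i^c-z_i^c\sqrt{W_i^c}.$$

Then $M_i^c$ is the mean service. The variance of the service is at least $W_i^c$, with equality for deterministic schedules. For compact $\mathcal X$ we have the standard characterization (Appendix A.1)

$$\Lambda[\mathcal X]=\{\boldsymbol\lambda\ge0:\ \boldsymbol\lambda\le\mathbf M(\mathbf n)\text{ for some }\mathbf n\in\operatorname{conv}\mathbf n(\mathcal X)\}.\tag{2}$$

The next two lemmas, proved in Appendices A.2 and A.3, show that $G_i^c$ captures the QoS constraint up to a constant number of packets. Set

$$\kappa_0=\frac{z+2+(1-q)^{-1/2}}{\varphi(z+1)},\qquad\kappa=\kappa_0+1+z .$$

**Lemma 1.** *Let $X$ be a sum of independent Bernoulli variables with mean $m$ and standard deviation $\sigma$. For $q'\in[1/2,q]$ and $z'=\Phi^{-1}(q')$,*

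$$\theta\le m-z'\sigma-\kappa_0\ \Longrightarrow\ P(X>\theta)\ge q'\ \Longrightarrow\ \theta\le m-z'\sigma+\kappa_0 .$$

**Lemma 2.**

1. *If $\mathbf p\in\mathcal D(\boldsymbol\theta)$, then $G_i^c(\mathbf n(\mathbf p))\ge\theta_i^c-\kappa$ on $\mathcal S$.*
2. *Suppose $\mathbf n\in\mathcal N$ and $G_i^c(\mathbf n)\ge\theta_i^c+\kappa$ on $\mathcal S$. Then $\mathbf n$ is a convex combination of count vectors of deterministic schedules in $\mathcal D(\boldsymbol\theta)$, each within $\ell_\infty$-distance $1$ of $\mathbf n$. For rational $\mathbf n$, the combination can be found in polynomial time.*

### 4.2 The Tangent Drift-plus-Penalty Algorithm

We always have $0\le W_i^c\le L/4$. On this interval, the tangent to the square root at $L/16$ satisfies

$$\frac{2W}{\sqrt L}+\frac{\sqrt L}8-\sqrt W=\frac2{\sqrt L}\Big(\sqrt W-\frac{\sqrt L}4\Big)^2\in\Big[0,\frac{\sqrt L}8\Big].\tag{3}$$

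We therefore define

$$\widehat{\mathcal N}(\boldsymbol\theta)=\Big\{\mathbf n\in\mathcal N:\ M_i^c-z_i^c\Big(\frac{2W_i^c}{\sqrt L}+\frac{\sqrt L}8\Big)\ge\theta_i^c+\kappa\ \text{ on }\mathcal S\Big\}$$

and $\widehat\Lambda(\boldsymbol\theta)=\{\boldsymbol\lambda\ge0:\boldsymbol\lambda\le\mathbf M(\mathbf n)\text{ for some }\mathbf n\in\widehat{\mathcal N}(\boldsymbol\theta)\}$. Rounding the irrational coefficients costs $O(1)$ further packets, and we ignore it.

**Theorem 1.** *Under Assumption 1, let $\Delta^*=\frac18z\sqrt{UT_s}+2\kappa$. Then*

$$\widehat\Lambda(\boldsymbol\theta)\subseteq\Lambda(\boldsymbol\theta)\subseteq\widehat\Lambda(\boldsymbol\theta-\Delta^*),$$

*and there is a polynomial-time algorithm with margin $\Delta^*$.*

*Proof.* By Lemma 2(1) and the upper bound in (3),

$$\mathbf p\in\mathcal D(\boldsymbol\theta)\ \Longrightarrow\ \mathbf n(\mathbf p)\in\widehat{\mathcal N}(\boldsymbol\theta-\Delta^*).\tag{4}$$

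By the lower bound in (3), Lemma 2(2) applies to every point of $\widehat{\mathcal N}(\boldsymbol\theta)$. Both inclusions now follow from (2). The algorithm finds a point of $\widehat{\mathcal N}(\boldsymbol\theta-\Delta^*)$ and applies Lemma 2(2). ∎

Suppose that the utility is $f(\mathbf p)=\bar f(\mathbf n(\mathbf p)/T_s)$, with $\bar f$ concave and $\beta$-Lipschitz in the $\ell_\infty$-norm. The Tangent Drift-plus-Penalty (TDP) policy has a parameter $V>0$.

> **Algorithm 1 (TDP).** In each frame $t$:
> 1. Let $\mathbf n(t)$ maximize $\sum_{i,c}Q_i^c(t)M_i^c(\mathbf n)+V\bar f(\mathbf n/T_s)$ over $\widehat{\mathcal N}(\boldsymbol\theta)$.
> 2. Decompose $\mathbf n(t)$ by Lemma 2(2), draw a schedule according to the weights, and run it.

**Theorem 2.** *Under Assumption 1 and for such a utility, let $\boldsymbol\lambda\in\Lambda(\boldsymbol\theta+\Delta^*)$. Then TDP is stable, uses only schedules in $\mathcal D(\boldsymbol\theta)$, and satisfies*

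$$\frac1T\sum_{t<T}\mathbb Ef(\mathbf p(t))\ge F^*(\boldsymbol\theta+\Delta^*)-\frac{B_1}V-\frac\beta{T_s}$$

*for every $T$, where $B_1=|\mathcal I||\mathcal C|A_{max}^2+|\mathcal K|^2T_s^2$.*

The proof is given in Appendix A.4.

## 5 Lower Bounds

In this section, $q\in(1/2,1)$ is a fixed rational and $U\ge1$ is a fixed integer. All constructions have one job type, whose index we drop. They have $U_i=U$ for every client and $q_i=q$ for every QoS client.

### 5.1 Convex Sets of Schedules

MDP optimizes over a convex subset of $\mathcal D(\boldsymbol\theta)$. The next theorem, proved in Appendix B, gives the exact limit of that approach.

**Theorem 3.**

1. *Under Assumption 1, every instance has a polyhedron of schedules with margin $z\sqrt{UT_s}+2\kappa$.*
2. *For every $\epsilon>0$ there is a network with the following property. For all large $T_s$ and a suitable $\boldsymbol\theta$, no convex set of schedules has margin below $(1-\epsilon)z\sqrt{UT_s}$ at $\boldsymbol\theta$.*

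Averaging schedules introduces randomness in the choice of link, which raises the variance. TDP avoids this by averaging count vectors instead.

### 5.2 Polynomial-Time Algorithms

Fix rationals $\rho,\delta$ with $0<\delta<\min\{\rho,1-\rho\}$. Define

$$w(x)=\sqrt{\rho(1-\rho)-(1-x)\delta^2},\qquad\bar w=\tfrac34w(0)+\tfrac14w(1),\qquad\psi=w(\tfrac14)-\bar w .$$

Strict concavity gives $\psi>0$. For $\rho=1/2$ and $\delta\to1/2$, we have $w(x)\to\sqrt x/2$, and hence $\psi\to1/8$. Fix $\epsilon\in(0,\psi)$ and put

$$\Delta=(\psi-\epsilon)z\sqrt{UT_s}.\tag{5}$$

**Theorem 4.** *There is $T_0$ such that, for every fixed $T_s\ge T_0$, it is NP-hard to distinguish the following cases:*

- *$\mathcal D(\boldsymbol\theta)$ contains a deterministic schedule;*
- *$\mathcal D(\boldsymbol\theta-\Delta)$ is empty.*

*This holds for networks of bounded degree with reliabilities in $\{\rho-\delta,\rho,\rho+\delta\}$. It also holds when $T_s\ge T_0$ is any prescribed polynomial in the network size.*

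*Proof sketch.* We reduce from Label Cover. Rings of clients store a fractional labeling, and shared InPs enforce its consistency. Each left vertex has a block of test clients that compete for a link of reliability $\rho$.

A true labeling gives that link to a quarter of the test clients, for an average standard deviation of about $\bar w\sqrt L$. A fractional labeling with no label of large weight spreads it almost evenly, for about $w(1/4)\sqrt L$. Margin $\Delta$ therefore forces labels of large weight, and these can be decoded. The full proof is in Appendices C and D.1. ∎

Theorem 4 lets the algorithm relax the promises. If they must be kept exactly, the loss appears in the utility, even when every promise can be met with ample room.

**Theorem 5.** *There are $c,T_0>0$ such that it is NP-hard to distinguish $F^*(\boldsymbol\theta)=1$ from $F^*(\boldsymbol\theta)\le1-c/\sqrt{T_s}$, for affine utilities with values in $[0,1]$. Here $T_s\ge T_0$ is any fixed value or prescribed polynomial in the network size. When $T_s\ge8|\mathcal K|\log\frac1{1-q}/(\delta U)^2$, the instances satisfy the Slater condition of [1] with $\zeta=\delta U/(2|\mathcal K|)$.*

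The proof is in Appendix D.2. Take $T_s$ to be a large polynomial. Then, unless P = NP, no polynomial-time algorithm estimates $F^*$ within $\operatorname{poly}(|\mathcal K|,|\mathcal I|)\,T_s^{-1/2-\alpha}$ for any fixed $\alpha>0$.

### 5.3 Polynomial-Size Descriptions of the Stability Region

The next bound needs no complexity assumption. It allows auxiliary variables and arbitrary real coefficients. Its proof is in Appendix D.3.

**Theorem 6.** *There are $\alpha>0$ and an infinite family of instances, with $T_s\to\infty$ and size $\nu=|\mathcal K|+|\mathcal I|+T_s$, such that the following holds. If an affine image of a polytope $P$ is a region with margin (5) at $\boldsymbol\theta$, then $P$ has at least $2^{\nu^\alpha}$ facets.*

**Corollary 1.** *Fix $q$ and $U$ as above. The least $c$ for which the margin $c\,z\sqrt{UT_s}+O(1)$ is attainable on all networks satisfying Assumption 1 is:*

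- *$1/8$ for polynomial-time algorithms, unless P = NP;*
- *$1/8$ for regions described by linear programs of polynomial size;*
- *$1$ for convex sets of schedules.*

*Proof.* The upper bounds are Theorems 1 and 3(1), and the last lower bound is Theorem 3(2). Given $c<1/8$, choose $\rho=1/2$, $\delta$ and $\epsilon$ with $\psi-\epsilon>c$, and apply Theorems 4 and 6. Membership in $\mathcal D$ can be tested in polynomial time by convolving the Bernoulli laws. An algorithm with the smaller margin would therefore decide the problem in Theorem 4. ∎

## 6 Application to the QoS Framework

The table compares leading terms. The last column uses the video streaming parameters of [1], namely $|\mathcal K|=10$, $U=1$ and $q=0.99$.

| Method | Margin in packets | Coefficient of $\sqrt{T_s}$ |
|---|---|---|
| Bound stated for MDP | (1) | 25.5 |
| Best convex set of schedules | $z\sqrt{UT_s}$ | 2.33 |
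| TDP | $z\sqrt{UT_s}/8$ | 0.29 |

In terms of delivery ratios, the constant $K_1$ in Corollary 1 of [1] can be replaced asymptotically by

$$\frac{\Phi^{-1}(q)\sqrt{U_{max}}}{8|\mathcal K|}.$$

No polynomial-size description achieves a smaller constant on all networks.

These statements are asymptotic in $T_s$. We have not optimized $\kappa$, and we claim no numerical gain at a particular frame size. Theorems 4–6 use networks of growing size. The constant $1/8$ is approached with reliabilities near $0$, $1/2$ and $1$. Any three equally spaced reliabilities force a margin of order $\sqrt{T_s}$, although the constant $\psi$ is very small when they are close together.

## 7 Conclusion

For integer transmission limits and fixed $q\in(1/2,1)$, the worst-case cost of computing QoS schedules efficiently is $\frac18\Phi^{-1}(q)\sqrt{UT_s}$ packets to leading order, unless P = NP. The exponent obtained in [1] is thus optimal, while its dependence on the number of InPs can be removed. Reaching the optimal constant requires leaving convex sets of schedules. We have not determined the optimal constant for fractional limits or for a prescribed range of reliabilities.

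# APPENDIX

## A Properties of the Count Formulation

### A.1 Proof of (2)

We have $\mathbf Q(T)\ge\sum_{t<T}(\mathbf a(t)-\boldsymbol\mu(t))$. Under a stable policy, every limit point $\mathbf n^*$ of $\frac1T\sum_{t<T}\mathbb E\,\mathbf n(\mathbf p(t))$ therefore satisfies $\mathbf M(\mathbf n^*)\ge\boldsymbol\lambda$. Such a point lies in the compact set $\operatorname{conv}\mathbf n(\mathcal X)$.

For the converse, let $\mathcal L(t)=\frac12\|\mathbf Q(t)\|_2^2$. Squaring the queue recursion gives

$$\mathbb E[\mathcal L(t+1)-\mathcal L(t)\mid\mathbf Q(t)]\le B_1+\sum_{i,c}Q_i^c(t)\big(\lambda_i^c-\mathbb E[\mu_i^c(t)\mid\mathbf Q(t)]\big).\tag{6}$$

Draw schedules independently from a mixture whose mean service is at least $\boldsymbol\lambda$. Then $\mathbb E\mathcal L(T)\le B_1T$, so $\mathbb E\|\mathbf Q(T)\|_1=O(\sqrt T)$. ∎

### A.2 Proof of Lemma 1

Let $b=1/\varphi(z+1)$, and suppose first that $\sigma\ge b$. The Berry–Esseen theorem for Bernoulli sums (see [18, Theorem 3.5]) gives

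$$\sup_x|P(X\le m+\sigma x)-\Phi(x)|\le0.8/\sigma .$$

The normal density is at least $1/b$ on $[-z'-1,-z'+1]$. Hence $\Phi(-z'\pm b/\sigma)$ differs from $1-q'$ by at least $1/\sigma$, and

$$P(X\le m-z'\sigma-b)<1-q'<P(X\le m-z'\sigma+b).$$

Both implications follow because $\kappa_0\ge b$.

If $\sigma<b$, Chebyshev's inequality gives $P(X\le m-\kappa_0)\le b^2/\kappa_0^2\le1-q'$, which proves the first implication. It also gives $P(X>m+2b)\le1/4$. So $P(X>\theta)\ge q'$ forces $\theta<m+2b\le m-z'\sigma+\kappa_0$. ∎

### A.3 Proof of Lemma 2

Part (1) follows from Lemma 1, because $rp(1-rp)\ge r(1-r)p$ and $z_i^c\ge0$.

For part (2), consider two laminar families of sets of indices $(k,i,c)$:

- The first contains all singletons and, for each $k$, the set of indices with that $k$.
- The second contains, for each $i$, the set of indices with that $i$. For each $(i,c)$, it also contains all prefixes of the indices $(k,i,c)$ listed by nonincreasing $r_{ki}$.

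The incidence matrix of a union of two laminar families is totally unimodular [19, Chapter 41]. Write $n(Z)$ for the sum of $\mathbf n$ over $Z$. Then the polytope

$$\{\mathbf n':\ \lfloor n(Z)\rfloor\le n'(Z)\le\lceil n(Z)\rceil\ \text{ for every }Z\text{ in either family}\}$$

is integral. It contains $\mathbf n$, and it lies in $\mathcal N$ because $T_s$ and $U_iT_s$ are integers. We can thus write $\mathbf n$ as a convex combination of its vertices, in polynomial time when $\mathbf n$ is rational.

Let $\mathbf n'$ be such a vertex, and fix $(i,c)$. Let $r_1\ge\dots\ge r_J$ be the reliabilities of the client, and put $r_{J+1}=0$. The prefix sums $D_j$ of $\mathbf n'-\mathbf n$ satisfy $|D_j|\le1$. For any function $g$ with $g(0)=0$, summation by parts gives

$$\Big|\sum_jg(r_j)(n'_j-n_j)\Big|=\Big|\sum_j\big(g(r_j)-g(r_{j+1})\big)D_j\Big|,$$

which is at most the total variation of $g$ on $[0,1]$. Hence $M_i^c$ changes by at most $1$, and $W_i^c$ by at most $1/2$. It follows that $G_i^c(\mathbf n')\ge\theta_i^c+\kappa_0$.

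Now form the bipartite multigraph with $n'^{\,c}_{ki}$ edges of type $c$ between $k$ and $i$. Split client $i$ into $U_i$ vertices of degree at most $T_s$. By König's theorem, the edges can be properly colored with $T_s$ colors, in polynomial time. Each InP has degree exactly $T_s$, so it sees every color once. Reading colors as slots gives a deterministic schedule with count vector $\mathbf n'$. It lies in $\mathcal D(\boldsymbol\theta)$ by Lemma 1. ∎

### A.4 Proof of Theorem 2

Take any stable policy with schedules in $\mathcal D(\boldsymbol\theta+\Delta^*)$, and let $F$ be its utility. Define $\mathbf n^*$ as in Appendix A.1. Then $\mathbf M(\mathbf n^*)\ge\boldsymbol\lambda$. Moreover, $\mathbf n^*\in\widehat{\mathcal N}(\boldsymbol\theta)$ by (4), and $\bar f(\mathbf n^*/T_s)\ge F$ by Jensen's inequality.

Under TDP, the conditional mean service is $\mathbf M(\mathbf n(t))$. Comparing the maximizer $\mathbf n(t)$ with $\mathbf n^*$ in (6) gives

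$$\mathbb E\mathcal L(t+1)-\mathbb E\mathcal L(t)\le B_1+V\big(\mathbb E\bar f(\mathbf n(t)/T_s)-F\big).$$

Sum this over $t<T$. Since $\bar f$ is bounded, $\mathbb E\mathcal L(T)=O(T)$, which proves stability. Since $\mathcal L(T)\ge0$, the average of $\mathbb E\bar f(\mathbf n(t)/T_s)$ is at least $F-B_1/V$. Rounding loses at most $\beta/T_s$. Taking the supremum over $F$ completes the proof. ∎

## B Proof of Theorem 3

**Part (1).** Take the schedules with $M_i^c\ge\theta_i^c-\kappa$ on $\mathcal S$. By Lemma 2(1), they include $\mathcal D(\boldsymbol\theta)$. Every service variance is at most $L$, so by Lemma 1 they all lie in $\mathcal D(\boldsymbol\theta-z\sqrt L-2\kappa)$.

**Part (2).** Take $m$ groups of $U$ InPs. A single QoS client is linked to all of them with reliability $1-\eta$. Each InP also has a private best-effort client with reliability $1/2$. Set

$$\theta=(1-\eta)L-z\sqrt{\eta L}-\kappa .$$

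Consider the schedule in which group $j$ always serves the QoS client and all other InPs serve their private clients. It lies in $\mathcal D(\theta)$ by Lemma 1. So $\Lambda(\theta)$ contains the vector $\boldsymbol\lambda^j$ that gives rate $T_s/2$ to every best-effort client outside group $j$, and rate $0$ to all other clients.

Let $\mathcal X$ be convex with margin $\Delta'\le z\sqrt L$. We may replace $\mathcal X$ by its closure. By (2), it contains a schedule $\mathbf p^j$ with mean service at least $\boldsymbol\lambda^j$. In $\mathbf p^j$, no InP outside group $j$ ever serves the QoS client.

The average of $\mathbf p^1,\dots,\mathbf p^m$ lies in $\mathcal X$, and it activates each link of the QoS client with probability at most $1/m$. If $M\le(1-\eta)L$ is the mean service of that client, the variance is therefore at least $(1-1/m)M$. By Lemma 1,

$$M-z\sqrt{(1-1/m)M}\ge\theta-\Delta'-\kappa .$$

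This forces $M\ge(1-\eta)L-O(\sqrt L)$, and then

$$\Delta'\ge z\sqrt L\Big(\sqrt{(1-1/m)(1-\eta)}-\sqrt\eta\Big)-O(1).$$

Choose $m$ large and $\eta$ small. ∎

## C The Network of a Projection Game

A *projection game* consists of a bipartite graph $(A\cup B,\mathcal E)$ with no isolated vertex, a set of $R\ge2$ labels, and a map $\pi_{uv}$ from labels to labels for each edge $(u,v)\in A\times B$. A labeling *satisfies* an edge if $\pi_{uv}$ maps the label of $u$ to the label of $v$. Let $d$ be the maximum degree.

In this appendix, $\Delta$ is given by (5) and $\xi=d^2/\sqrt L$. The constant $c_0$ and the constants in $O(\cdot)$ depend only on $q,\rho,\delta,\epsilon$ and $R$. The thresholds below may be rounded down to integers, since errors of $O(1)$ packets affect no estimate.

### C.1 Construction

**Stations.** For a positive integer $b$, a *station of size $b/2$* consists of $\lceil b/2\rceil U$ InPs. Each has a private best-effort client with reliability $\rho$.

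A client *attached* to a station is linked to all its InPs with one common reliability. Its *load* there is its total count on these InPs divided by $L$. The loads on a station sum to at most $\lceil b/2\rceil$.

If $b$ is odd, we attach a *filler* client with reliability $\rho$ and threshold $\rho L/2-z\sqrt L$. It has no other links.

**Three-way clients.** Every other QoS client is attached to a *low*, a *middle* and a *high* station, with reliabilities $\rho-\delta$, $\rho$ and $\rho+\delta$. Denote its loads by $x^-$, $x$ and $x^+$, and put

$$s=1-x^--x-x^+\ge0,\qquad e=x+2x^+-1 .$$

Then

$$M/L=\rho+\delta e-(\rho-\delta)s,\qquad x^+=\frac{1-x}2+\frac e2,\qquad x^-=\frac{1-x}2-\frac e2-s.\tag{7}$$

If $e=s=0$, direct calculation gives $W/L=w(x)^2$.

**Test blocks.** Each $u\in A$ has $4^R$ three-way clients $(u,\omega)$, indexed by $\omega\in\{0,1,2,3\}^R$. Their threshold is

$$\rho L-(\bar w+\epsilon/2)z\sqrt L .$$

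They share one middle station of size $4^R/4$ and one high station of size $3\cdot4^R/8$. Both sizes are integers. We write $x_{u,\omega}$ for the middle load of $(u,\omega)$.

**Rings.** Each vertex $v\in A\cup B$ and label $a$ has a ring of $2m$ three-way clients, indexed modulo $2m$, with threshold $\rho L-z\sqrt L$. The number $m$ is specified below.

- Clients $2j$ and $2j+1$ share a middle station of size $1$.
- Clients $2j+1$ and $2j+2$ share a high station of size $1/2$.

Let $y_{v,a}\in[0,1]$ be the middle load of client $1$. We call the even clients *positive ports* and the odd clients *negative ports*.

**Constraint stations.** Consider the following inequalities, for all labels $a$ and all $\omega$:

$$\begin{aligned}
&\text{(C1)}&&\textstyle\sum_ay_{v,a}\le1&&(v\in A\cup B),\\
&\text{(C2)}&&\textstyle\sum_a(1-y_{u,a})\le R-1&&(u\in A),\\
&\text{(C3)}&&y_{u,a}+(1-y_{v,\pi_{uv}(a)})\le1&&((u,v)\in\mathcal E),\\
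&\text{(C4)}&&\textstyle(1-x_{u,\omega})+\sum_{a:\,\omega_a=0}y_{u,a}\le1&&(u\in A).
\end{aligned}$$

For each inequality with right-hand side $b$, create a station of size $b/2$. It serves as the low station of the following clients:

- a fresh positive port of the relevant ring for each term $y$;
- a fresh negative port of the relevant ring for each term $1-y$;
- in (C4), the test client $(u,\omega)$.

For each ring, let $m$ be one more than the number of occurrences of its variable, so that $m=O(d)$. Each unused port gets a private low station of size $1$.

**Meters.** In each ring, choose one unused negative port and call its low station the *meter*. For a rate vector $\boldsymbol\lambda$, define

$$\hat y_{v,a}(\boldsymbol\lambda)=\frac2{\rho L}\sum_j\lambda_j-1,$$

where $j$ ranges over the best-effort clients of the meter. If the port has low load $x^-$ under $\mathbf n$, then $\hat y_{v,a}(\mathbf M(\mathbf n))=1-2x^-$.

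The links of this network do not depend on $T_s$. For fixed $R$ and $U$, the network has size polynomial in that of the game, and its degrees are bounded.

### C.2 Completeness

**Lemma 3.** *Let $L\ge c_0$, and let $\mathbf y$ be the indicator vector of a labeling that satisfies every edge. Then $\mathcal D(\boldsymbol\theta)$ contains a deterministic schedule, and some $\boldsymbol\lambda\in\Lambda(\boldsymbol\theta)$ has $\hat{\mathbf y}(\boldsymbol\lambda)=\mathbf y$.*

*Proof.* In the ring of $y=y_{v,a}$, give the odd clients $x=y$ and the even clients $x=1-y$. Give each of them $x^\pm=(1-x)/2$. The ring clients then put load $1$ on each middle station and $1/2$ on each high station. Positive ports have low load $y/2$, and negative ports have low load $(1-y)/2$. Give each filler load $1/2$.

Let $Y_\omega=\sum_{a:\,\omega_a=0}y_{u,a}\in\{0,1\}$. It equals $1$ for exactly a quarter of the $\omega$. Put

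$$\eta=\frac{z\,(w(1)-w(0))}{4\delta\sqrt L},$$

and give the test client $(u,\omega)$ the loads

$$(x^-,x,x^+)=\begin{cases}(0,\ 1-3\eta,\ 3\eta)&\text{if }Y_\omega=1,\\ (\tfrac12,\ \eta,\ \tfrac12-\eta)&\text{if }Y_\omega=0.\end{cases}$$

The average middle load is $1/4$ and the average high load is $3/8$, as the station sizes require. The low load is $(1-Y_\omega)/2$. Since $\mathbf y$ satisfies (C1)–(C4) with $Y_\omega$ in place of $x_{u,\omega}$, no constraint station is overloaded. Spread each load evenly over the InPs of its station, and give all remaining slots to the best-effort clients. This defines $\mathbf n\in\mathcal N$.

For the test clients we have $s=0$, and $e$ equals $3\eta$ or $-\eta$ in the two cases. Since $w(0)>0$, we also have $\sqrt W=w(Y_\omega)\sqrt L+O(1)$. In both cases, (7) gives

$$G=\rho L-\bar wz\sqrt L+O(1).$$

This exceeds the threshold by $\epsilon z\sqrt L/2-O(1)$. For ring clients and fillers, $G$ exceeds the threshold by at least $z\sqrt L/2$, because $W\le L/4$.

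For large $L$, Lemma 2(2) therefore applies. By (2), we may take $\boldsymbol\lambda=\mathbf M(\mathbf n)$. ∎

### C.3 Soundness

Each QoS client is *owned* by one vertex. A vertex owns its test clients, its ring clients, the fillers in its rings, and the fillers of its inequalities (C1), (C2) and (C4). The fillers of (C3) are owned by $u$.

Given $\mathbf n\in\mathcal N$, call a QoS client *satisfied* if $G_i(\mathbf n)\ge\theta_i-\Delta-\kappa$. Call a vertex *good* if all the clients that it owns are satisfied. By Lemma 2(1), every vertex is good when $\mathbf n=\mathbf n(\mathbf p)$ with $\mathbf p\in\mathcal D(\boldsymbol\theta-\Delta)$.

**Lemma 4.** *Let $L\ge c_0d^4$ and $\mathbf n\in\mathcal N$. Put $\operatorname{List}(v)=\{a:y_{v,a}\ge\epsilon^2\}$.*

1. *If $v$ is good, then $\sum_ay_{v,a}\le1+O(\xi)$ and $|\operatorname{List}(v)|\le2/\epsilon^2$. Moreover, $\hat y_{v,a}(\mathbf M(\mathbf n))=y_{v,a}+O(\xi)$.*
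2. *Each good $u\in A$ has a label $a(u)\in\operatorname{List}(u)$ such that $\pi_{uv}(a(u))\in\operatorname{List}(v)$ for every good neighbor $v$.*

*Proof.* **Step 1: the loads are rigid.** A satisfied filler has $M\ge\rho L/2-O(\sqrt L)$, so its load is at least $1/2-O(L^{-1/2})$. On its station of size $b/2$, the three-way clients therefore have total load at most $b/2+O(L^{-1/2})$. On a station without a filler, their total load is at most $b/2$.

Let $J$ be a ring or the test block of a good vertex. In both cases, the total size of the middle stations plus twice that of the high stations equals $|J|$. Hence

$$\sum_{i\in J}e_i\le O(d/\sqrt L),\qquad\text{and}\qquad\sum_{i\in J}e_i\le0\ \text{ for a test block}.\tag{8}$$

Each $i\in J$ is satisfied, so $M_i\ge\rho L-O(\sqrt L)$. By (7),

$$\delta e_i-(\rho-\delta)s_i\ge-O(L^{-1/2}).$$

In particular, $e_i\ge-O(L^{-1/2})$. Since $|J|=O(d)$, (8) gives $|e_i|=O(d/\sqrt L)$, and then $s_i=O(d/\sqrt L)$. We conclude that

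$$x_i^\pm=\frac{1-x_i}2+O(d/\sqrt L),\qquad\sqrt{W_i/L}=w(x_i)+O(\xi).\tag{9}$$

**Step 2: the inequalities hold.** In a ring of a good vertex, the middle stations, the high stations and (9) give

$$x_{2j}\le1-x_{2j+1}\le x_{2j+2}+O(d/\sqrt L).$$

These inequalities form a cycle of length $O(d)$, so all their terms lie within $O(\xi)$ of $1-y$. By (9), positive ports have low load $y/2+O(\xi)$, and negative ports have low load $(1-y)/2+O(\xi)$.

Each of (C1)–(C4) has at most $R+1$ terms. It therefore holds up to $O(\xi)$ whenever the vertices involved are good. Part (1) follows, provided $c_0$ is large.

**Step 3: some label has large weight.** Let $u\in A$ be good, and let $\omega$ be uniformly random. By (7) and (8), the average of $M$ over the test block is at most $\rho L$. Every test client is satisfied and $\bar w+\psi=w(1/4)$, so each has

$$M-z\sqrt W\ge\rho L-\big(w(\tfrac14)-\tfrac\epsilon2\big)z\sqrt L-O(1).$$

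Averaging and using (9), we obtain

$$\mathbb E\,w(x_{u,\omega})\le w(\tfrac14)-\tfrac\epsilon2+O(\xi).\tag{10}$$

The function $w$ is increasing, and $w(1/4)\ge\delta/2$. For $x\le1/4$,

$$w(\tfrac14)-w(x)=\frac{\delta^2(\frac14-x)}{w(\frac14)+w(x)}\le2\delta\big(\tfrac14-x\big)\le\tfrac14-x .$$

So (10) implies $\mathbb E(\frac14-x_{u,\omega})^+\ge\epsilon/2-O(\xi)$.

Let $Y_\omega=\sum_{a:\,\omega_a=0}y_{u,a}$. By (C4), $x_{u,\omega}\ge Y_\omega-O(\xi)$. By (C1) and (C2), $\sum_ay_{u,a}=1+O(\xi)$, so $\mathbb EY_\omega=\frac14+O(\xi)$. Therefore

$$\frac\epsilon2-O(\xi)\le\mathbb E|Y_\omega-\mathbb EY_\omega|\le\sqrt{\operatorname{Var}Y_\omega}=\Big(\frac3{16}\sum_ay_{u,a}^2\Big)^{1/2}.$$

Since $\sum_ay_{u,a}^2\le(1+O(\xi))\max_ay_{u,a}$, some label $a(u)$ has

$$y_{u,a(u)}\ge\tfrac43\epsilon^2-O(\xi).$$

By (C3), the same bound holds for $y_{v,\pi_{uv}(a(u))}$ at every good neighbor $v$. For large $c_0$, this proves part (2). ∎

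**Decoding.** Label each good $u\in A$ by $a(u)$. Label each good $v\in B$ by a uniformly random element of $\operatorname{List}(v)$, if that list is nonempty. Label all other vertices arbitrarily. By Lemma 4, each edge with two good endpoints is satisfied with probability at least $\epsilon^2/2$.

## D Proofs of the Hardness and Size Bounds

We use the following form of the hardness of Label Cover [20, 21, 22].

**Fact 1.** *For every $\varsigma>0$ there are $R$ and $d$ such that the following is NP-hard. Given a projection game with $R$ labels and maximum degree at most $d$, distinguish the case that some labeling satisfies every edge from the case that no labeling satisfies more than a fraction $\varsigma$ of the edges.*

### D.1 Proof of Theorem 4

Apply Fact 1 with $\varsigma=\epsilon^2/5$, and build the network of Appendix C. Let $T_0=c_0d^4$.

If the game is satisfiable, Lemma 3 gives a deterministic schedule in $\mathcal D(\boldsymbol\theta)$. If $\mathcal D(\boldsymbol\theta-\Delta)$ contains a schedule, then all vertices are good for its count vector. Decoding then satisfies an expected fraction of at least $\epsilon^2/2>\varsigma$ of the edges.

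Only the thresholds depend on $T_s$, so the reduction applies to every $T_s\ge T_0$. ∎

### D.2 Proof of Theorem 5

Start from the network of Appendix D.1. Attach each QoS client $i$, with reliability $\rho+\delta$, to a new private *backup* station of size $1$. Let $o_i(\mathbf p)\in[0,L]$ be its total count there, and define

$$f(\mathbf p)=1-\frac1{|\mathcal S|L}\sum_{i\in\mathcal S}o_i(\mathbf p).$$

Set $\lambda_i=\theta_i/2$ for QoS clients and $\lambda_i=0$ for the others. By Markov's inequality, every schedule in $\mathcal D(\boldsymbol\theta)$ has mean service at least $\boldsymbol\lambda$.

**Satisfiable games.** The schedule of Lemma 3 uses no backup station, so $F^*=1$.

**Unsatisfiable games.** Suppose that no labeling satisfies more than a fraction $\varsigma$ of the edges, and let $\mathbf p\in\mathcal D(\boldsymbol\theta)$. Deleting the backup stations leaves a count vector $\mathbf n'$ of the original network. This lowers $M_i$ by at most $o_i$ and does not increase $W_i$. Hence

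$$G_i(\mathbf n')\ge\theta_i-\kappa-o_i,$$

and client $i$ is satisfied whenever $o_i\le\Delta$.

If fewer than $|\mathcal E|/(2d)$ vertices failed to be good, at least half of the edges would have two good endpoints. Decoding would then satisfy an expected fraction of at least $\epsilon^2/4>\varsigma$. So at least $|\mathcal E|/(2d)$ clients have $o_i>\Delta$.

Since $|\mathcal S|=O(|\mathcal E|)$ and $d$ is constant, $f(\mathbf p)\le1-\Omega(\Delta/L)$. Thus $F^*\le1-c/\sqrt{T_s}$.

**Slater condition.** Serving every QoS client from its backup station in every slot gives $M_i=(\rho+\delta)L\ge\theta_i+\delta L$. The condition in [1] asks for

$$M_i\ge\lambda_i\qquad\text{and}\qquad M_i\ge\theta_i+|\mathcal K|T_s\zeta+B_i,$$

where its confidence term satisfies $B_i\le\sqrt{2|\mathcal K|T_s\log\frac1{1-q}}$. For the stated $\zeta$ and $T_s$, each of the last two summands is at most $\delta L/2$. ∎

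### D.3 Proof of Theorem 6

The next fact is Theorem 1.2 of Kothari, Meka and Raghavendra [23], applied to the linear-round lower bound for MAX-3SAT [24] as in their Corollary 1.3. For a 3-CNF formula $\mathcal F$, let $\operatorname{opt}(\mathcal F)$ be the largest fraction of clauses satisfied by an assignment.

**Fact 2.** *For every $c'<1$ there is $\alpha'>0$ such that the following holds for infinitely many $N$. Suppose that a polytope $P$ contains a point $\mathbf v_\chi$ for each assignment $\chi\in\{0,1\}^N$. Suppose also that each formula $\mathcal F$ on $N$ variables has an affine function $\operatorname{val}_{\mathcal F}$ such that:*

- *$\operatorname{val}_{\mathcal F}(\mathbf v_\chi)$ is the fraction of clauses satisfied by $\chi$;*
- *$\max_P\operatorname{val}_{\mathcal F}\le c'$ whenever $\operatorname{opt}(\mathcal F)\le0.9$.*

*Then $P$ has at least $2^{N^{\alpha'}}$ facets.*

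**The game.** In the clause–variable game of $\mathcal F$, one player receives a random clause and must return a satisfying assignment to its variables. The other receives a random variable of that clause and must return the same value for it.

If $\operatorname{opt}(\mathcal F)\le0.9$, this game has value at most $29/30$, and its answers have bounded length. By the parallel repetition theorem [21], there is $\ell$, depending only on $\epsilon$, such that its $\ell$-fold repetition has value below $\epsilon^2/4$.

We now define one projection game for all formulas on $N$ variables:

- Left vertices are $\ell$-tuples of nonempty sets of at most three variables.
- Right vertices are $\ell$-tuples of variables.
- An edge picks one variable from each set.
- A label assigns values to the variables of each coordinate separately, and $\pi_{uv}$ is restriction.

Duplicate labels on the left and add unused labels on the right, so that $R=8^\ell$. Build the network of Appendix C with $T_s=\lceil c_1d^4\rceil$, for a large constant $c_1\ge c_0$. Its size $\nu$ is polynomial in $N$.

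**The objective.** Given $\mathcal F$, draw a tuple $\mathbf C$ of $\ell$ independent random clauses, and let $u(\mathbf C)$ be the corresponding left vertex. Let $\operatorname{sat}(\mathbf C,a)$ be the fraction of these clauses satisfied by the label $a$. Define

$$\operatorname{val}_{\mathcal F}(\boldsymbol\lambda)=\mathbb E_{\mathbf C}\sum_a\operatorname{sat}(\mathbf C,a)\,\hat y_{u(\mathbf C),a}(\boldsymbol\lambda).$$

This function is affine and nondecreasing in $\boldsymbol\lambda$.

Every assignment $\chi$ induces a labeling that satisfies all edges. Lemma 3 gives a point $\boldsymbol\lambda_\chi\in\Lambda(\boldsymbol\theta)$, independent of $\mathcal F$. At this point, $\operatorname{val}_{\mathcal F}$ equals the fraction of clauses satisfied by $\chi$.

**The upper bound.** Let $\operatorname{opt}(\mathcal F)\le0.9$ and $\mathbf p\in\mathcal D(\boldsymbol\theta-\Delta)$. All vertices are good. Use the decoded labeling as a strategy in the repeated game. It wins with probability at least

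$$\frac{\epsilon^2}2\,P\big(a(u(\mathbf C))\text{ satisfies all }\ell\text{ clauses}\big).$$

So with probability at least $1/2$, the label $a(u(\mathbf C))$ fails some clause. This label has weight at least $\epsilon^2$. By Lemma 4(1), for large $c_1$,

$$\operatorname{val}_{\mathcal F}\big(\mathbf M(\mathbf n(\mathbf p))\big)\le1-\frac{\epsilon^2}{2\ell}+O(\xi)\le1-\frac{\epsilon^2}{4\ell}.$$

By (2) and monotonicity, the same bound holds on all of $\Lambda(\boldsymbol\theta-\Delta)$.

Finally, let $P$ map affinely onto a region between $\Lambda(\boldsymbol\theta)$ and $\Lambda(\boldsymbol\theta-\Delta)$. Choose a preimage $\mathbf v_\chi\in P$ of each $\boldsymbol\lambda_\chi$, and compose each $\operatorname{val}_{\mathcal F}$ with the affine map. Fact 2 applies with $c'=1-\epsilon^2/(4\ell)$. Since $\nu$ is polynomial in $N$, the polytope $P$ has at least $2^{\nu^\alpha}$ facets for some $\alpha>0$. ∎
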